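# A Necessary and Sufficient Constraint Qualification for Mountain Pass Points and Its Role in Constrained Global Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A theorem of Lucidi states that a smooth nonlinear program with a compact connected feasible set and linearly independent active gradients has exactly one KKT point, provided that all its KKT points are strict local minima. We study how far the regularity assumption can be relaxed.

First, for arbitrary $C^1$ constraints, we give a geometric qualification that holds on the feasible set if and only if all local minimum points and all mountain pass points of all $C^1$ objectives are KKT points. It is strictly weaker than the error bound condition and than the cone-continuity property.

Then we assume this qualification, a connected feasible set and compact level sets. We prove that if all KKT points are local minima, strict or not, then they are all global minima and all level sets are connected. Abadie's qualification does not suffice for this.

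Finally, we consider polynomial, analytic or, more generally, o-minimal constraints with a compact feasible set. On this class the qualification cannot be relaxed by any local condition, invariant under $C^1$ embeddings, that preserves the $C^1$ version of Lucidi's theorem.

**Key words.** Constrained global optimization, global optimality, constraint qualification, mountain pass point, connected level sets.

## 1. Introduction

We are concerned with the problem

$$\text{minimize } f(x)\quad\text{s.t.}\quad g(x)\le 0,\quad h(x)=0, \tag{P}$$

where $f:\mathbb R^n\to\mathbb R$, $g:\mathbb R^n\to\mathbb R^m$ and $h:\mathbb R^n\to\mathbb R^q$ are of class $C^1$. We write $\mathcal F$ for the feasible set and $\mathcal F_t:=\{x\in\mathcal F: f(x)\le t\}$ for the level sets.

Using an exact penalty function, Lucidi [1, Theorem 3] carried a criterion of Gabrielsen [2] over to Problem (P). He assumes that the data are $C^3$, that $\mathcal F$ is nonempty and connected, that a relaxation of $\mathcal F$ is bounded, and that the linear independence constraint qualification (LICQ) holds on $\mathcal F$. If every KKT point is a strict local minimum point, he concludes that there is only one KKT point and that it solves (P).

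In the unconstrained case, Pucci and Serrin [3] showed that strictness is not needed; see [4] for recent results on connected level sets. In the constrained case, related conclusions come from Morse and index theory for regular constraints [5, 6], under the Mangasarian–Fromovitz qualification (MFCQ) [7], and on sets of positive reach [8]. Metric critical point theory [9] and microlocal sheaf theory [10, 11] apply to arbitrary closed sets, but their critical points need not have multipliers. For local minimum points, Gould and Tolle [12] proved that Guignard's qualification is exactly what is needed to obtain multipliers. We know of no such characterization for the mountain pass points on which Lucidi's criterion depends.

Our first result is this characterization, for arbitrary $C^1$ constraints (Theorem 1). The resulting qualification follows from the error bound condition and from the cone-continuity property of [13], and hence from MFCQ.

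Our second result extends Lucidi's theorem to this qualification, to $C^1$ data, to nonstrict minima, and to unbounded feasible sets with compact level sets (Theorem 2). It covers problems whose level sets change homotopy type at a level containing no KKT point, so it cannot be obtained by deforming one level set onto another.

Our third result concerns o-minimal constraints with compact feasible set. If they violate the qualification, then a counterexample to the $C^1$ version of Lucidi's theorem can be assembled from local copies of them and finitely many regular points (Theorem 3).

Section 2 introduces and characterizes the qualification. Section 3 contains the global optimality condition and two examples. Section 4 is devoted to sharpness, and the Appendix recalls the facts on o-minimal structures used there.

## 2. The Constraint Qualification

For $x\in\mathcal F$ let $I_0(x):=\{i:g_i(x)=0\}$ and

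$$K(x):=\Big\{\sum_{i\in I_0(x)}\lambda_i\nabla g_i(x)+\sum_{j=1}^q\mu_j\nabla h_j(x):\ \lambda\ge0,\ \mu\in\mathbb R^q\Big\}.$$

Thus $x$ is a *KKT point* if $-\nabla f(x)\in K(x)$, and $f(x)$ is then a *KKT value*. The regular normal cone $N(x)$ consists of the vectors $v$ such that $\langle v,y-x\rangle\le o(\|y-x\|)$ for $y\in\mathcal F$. Both cones are closed and convex, and $K(x)\subseteq N(x)$.

We denote open and closed balls by $B(x,r)$ and $\bar B(x,r)$. For a unit vector $v$ and $\theta>0$ we put

$$C(v,\theta):=\{w:\langle v,w\rangle>\theta\|w\|\}.$$

A *labelling* of a set $X$ is a locally constant map $X\to\{0,1\}$. We say that $X$ *splits at* $x$ if, for some open neighborhood $U$ of $x$, there is a labelling of $X\cap U$ that takes both values arbitrarily near $x$.

A point $x\in\mathcal F$ is a *pass point* of $f$ if $\{y\in\mathcal F:f(y)<f(x)\}$ splits at $x$. This is a variant of the points of mountain pass type of [14, 15]. We call $x$ *pass regular* if it is a KKT point for every $C^1$ objective of which it is a local minimum point or a pass point.

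The following hypotheses on a point $x\in\mathcal F$ involve only the constraints.

**ASSUMPTION Q1.** $K(x)=N(x)$.

**ASSUMPTION Q2.** *If $x_k\in\mathcal F\setminus\{x\}$, $x_k\to x$, $v_k\in K(x_k)$, $v_k\to v$ and $\langle v,x_k-x\rangle=o(\|x_k-x\|)$, then $v\in K(x)$.*

**ASSUMPTION Q3.** *For every unit vector $v\notin K(x)$ and all sufficiently small $\theta>0$, the set $\mathcal F\cap(x+C(v,\theta))$ does not split at $x$.*

We say that *Condition Q holds* if Q1–Q3 hold at every feasible point.

Assumption Q1 is Guignard's qualification. Assumption Q2 asks for closedness of $K$ only along directions orthogonal to the limit vector, in the spirit of directional limiting normals [16]. Assumption Q3 forbids two branches of $\mathcal F$ from leaving $x$ inside a cone whose axis is not in $K(x)$. If $\mathcal F$ is convex, Condition Q reduces to Q1.

We shall also use a version of Q3 with balls in place of cones.

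**ASSUMPTION Q3\*.** *For every $p$ with $p-x\notin K(x)$, the set $\mathcal F\cap B(p,\|p-x\|)$ does not split at $x$.*

Our basic tool is the existence of feasible arcs with controlled increments. Given a unit vector $v$ and $\delta\in(0,1)$, define

$$\Gamma:=\{w:\langle v,w\rangle\ge\delta\|w\|\},\qquad \Lambda:=\{z\ne0:\langle v,z\rangle\ge\tfrac\delta2\|z\|\},$$

$$V:=\{y:\|y\|<\delta,\ |\langle v,y\rangle|<\delta\|y\|\}.$$

A *$\Gamma$-arc* is a map $\gamma:[0,T]\to\mathcal F$, $T\ge0$, such that $\gamma(t)-\gamma(s)\in\Gamma$ and $\langle v,\gamma(t)-\gamma(s)\rangle=t-s$ whenever $s\le t$. Such arcs are $(1/\delta)$-Lipschitz. Note that

$$\Lambda\subseteq C(v,\theta)\quad\text{and}\quad C(v,\theta)+\Gamma\subseteq C(v,\theta)\qquad\text{for }0<\theta<\delta/2. \tag{1}$$

**PROPOSITION 1.** *Assume that Q1 holds on $\mathcal F$, that Q2 holds at $0\in\mathcal F$, and that $v\notin K(0)$ is a unit vector. Then there is $\delta\in(0,1)$ such that:*

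*(a) $\operatorname{dist}(v,K(y))\ge2\delta$ for all $y\in\mathcal F\cap V$;*

*(b) every $y\in\mathcal F\setminus(-\Gamma)$ with $\|y\|<\delta^2/4$ is joined to a point of $\Lambda$ by a $\Gamma$-arc contained in $\bar B(0,4\|y\|/\delta)$.*

*Proof.* If (a) failed along a sequence $\delta_k\to0$, Q2 would give $v\in K(0)$. Fix $\delta$ satisfying (a), and let $y$ be as in (b).

A point $z=y+w$ with $w\in\Gamma$ is not in $-\Gamma$, and it satisfies

$$\langle v,z\rangle-\tfrac\delta2\|z\|\ge\tfrac\delta2\|w\|-\tfrac32\|y\|.$$

If $z\notin\Lambda$, it follows that $\|w\|<3\|y\|/\delta$. Hence

$$(y+\Gamma)\setminus\Lambda\subseteq V\cap B(0,4\|y\|/\delta). \tag{2}$$

If $y\in\Lambda$ there is nothing to prove, so we may suppose that $y\in V$.

For $\tau>0$ put $y_0=y$, let $y_{j+1}$ be a point of $\mathcal F$ nearest to $y_j+\tau v$, and let $w_j=y_{j+1}-y_j$. From $\|w_j-\tau v\|\le\tau$ we get $\|w_j\|^2\le2\tau\langle v,w_j\rangle$ and $\|w_j\|\le2\tau$. Moreover $v-w_j/\tau\in N(y_{j+1})=K(y_{j+1})$. So, whenever $y_{j+1}\in V$, part (a) gives $\|w_j\|\ge2\delta\tau$, and therefore

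$$\langle v,w_j\rangle\ge\delta\|w_j\|\ge2\delta^2\tau .$$

Since $V$ is bounded, the sequence leaves $V$. Consider the polygon through the points that precede the first exit, parametrized by $\langle v,\cdot-y\rangle$. Its increments lie in $\Gamma$, it stays within $2\tau$ of $\mathcal F$, and it ends within $2\tau$ of the complement of $V$.

Letting $\tau\to0$, the Arzelà–Ascoli theorem gives a $\Gamma$-arc from $y$ to a point outside $V$. By (2) this point is in $\Lambda$, and the arc stopped at its first point in $\Lambda$ lies in the required ball. □

We can now characterize pass regularity. In the language of [10, 11], pass points are detected by local cohomology in degree one, and the use of balls as test sets has a precedent in degree zero in [11, Proposition 3.1]. Those works deal with closures in the cotangent bundle, whereas here the graph of $K$ is not assumed to be closed.

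**THEOREM 1.** *For arbitrary $C^1$ constraints the following statements are equivalent:*

*(a) Condition Q holds;*

*(b) Q1, Q2 and Q3\* hold at every feasible point;*

*(c) every feasible point is pass regular.*

*Proof.* In each part we translate the point under consideration to the origin.

*(a) implies (c).* Local minimum points are KKT points by Q1. Suppose that $0$ is a pass point of $f$ but not a KKT point. We may assume that $f(0)=0$ and $\nabla f(0)=-v$, where $\|v\|=1$ and $v\notin K(0)$. Let $\sigma$ be a labelling of $\mathcal F\cap U\cap\{f<0\}$ that takes both values arbitrarily near $0$.

Take $\delta$ from Proposition 1, and $\theta<\delta/2$ as in Q3. Take a ball $B(0,r)\subseteq U$ on which $\|\nabla f+v\|<\theta$. Within this ball, $f$ is negative on $C(v,\theta)$, nonnegative on $-\Gamma$, and decreasing along $\Gamma$-arcs.

By Proposition 1(b), every feasible $y$ near $0$ with $f(y)<0$ is joined to a point $z\in\Lambda$, with $\|z\|\le4\|y\|/\delta$, by an arc in the domain of $\sigma$. Hence $\sigma(z)=\sigma(y)$. By (1), the set $\mathcal F\cap C(v,\theta)$ splits at $0$, which contradicts Q3.

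*(c) implies (b).* Every $v\in N(0)$ equals $-\nabla f(0)$ for some $C^1$ function $f$ minimized over $\mathcal F$ at $0$ [17, Theorem 6.11]. This gives Q1. The objectives $\|y-p\|^2$ give Q3\*.

Now let $x_k,v_k,v$ be as in Q2, and put $t_k=\|x_k\|$. Passing to a subsequence, we may assume that $t_{k+1}\le t_k/4$. Since $v_k\in N(x_k)$, there is $\rho_k\in(0,t_k/8)$ such that $\langle v_k,y-x_k\rangle\le\rho_k/k$ for all $y\in\mathcal F$ with $\|y-x_k\|=\rho_k$.

Let $\chi$ be a smooth function supported in $B(0,1/2)$ and equal to $1$ on $B(0,1/4)$. Let $\beta$ be a smooth function supported in $B(0,2)$, equal to $-1$ at $0$ and to $1$ on the unit sphere. Define

$$\varphi_k(y):=\chi\Big(\frac{y-x_k}{t_k}\Big)\big[\langle v,x_k\rangle+\langle v-v_k,y-x_k\rangle\big]+\frac{\rho_k}k\,\beta\Big(\frac{y-x_k}{\rho_k}\Big).$$

The supports lie in the disjoint balls $B(x_k,t_k/2)$, and we have $\sup|\varphi_k|=o(t_k)$ and $\sup\|\nabla\varphi_k\|\to0$. Hence $f:=-\langle v,\cdot\rangle+\sum_k\varphi_k$ is $C^1$, with $f(0)=0$ and $\nabla f(0)=-v$.

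On $\bar B(x_k,\rho_k)$ we have

$$f(y)=-\langle v_k,y-x_k\rangle+\frac{\rho_k}{k}\,\beta\Big(\frac{y-x_k}{\rho_k}\Big).$$

So $f(x_k)<0$, while $f\ge0$ at the feasible points of the boundary of this ball. The indicator function of the union of the balls $B(x_k,\rho_k)$ with $k$ even is therefore a labelling of $\mathcal F\cap\{f<0\}$. Thus $0$ is a pass point, and (c) gives $v\in K(0)$.

*(b) implies (a).* Let $v\notin K(0)$ be a unit vector, take $\delta$ from Proposition 1, and let $0<\theta<\delta/2$. Suppose that a labelling $\sigma$ of $\mathcal F\cap C(v,\theta)\cap U$ takes both values arbitrarily near $0$. Choose $r<\delta$ with $\bar B(0,r)\subseteq U$, choose $0<\rho<\delta r/8$, and let

$$D:=B(\rho v,\rho)=\{y:\|y\|^2<2\rho\langle v,y\rangle\}.$$

This ball does not meet $-\Gamma$. For $i=0,1$ let $Y_i$ be the set of points of $\mathcal F\cap D$ from which some $\Gamma$-arc in $\bar B(0,r)$ leads to a point $z\in\Lambda$ with $\sigma(z)=i$. These sets have three properties.

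- They cover $\mathcal F\cap D$, by Proposition 1(b).
- They are closed in $D$, by the Arzelà–Ascoli theorem. The endpoint of a limit arc cannot be $0$, because its starting point is not in $-\Gamma$.
- A point $y\in\mathcal F\cap D\cap C(v,\theta)$ belongs to $Y_i$ if and only if $\sigma(y)=i$. Indeed, by (1), the arcs issuing from $y$ stay in the domain of $\sigma$.

Suppose first that $Y_0\cap Y_1=\emptyset$. Then $Y_0$ and $Y_1$ define a labelling of $\mathcal F\cap D$. Since $D$ contains $C(v,\theta)\cap B(0,2\rho\theta)$, the set $\mathcal F\cap D$ splits at $0$. This contradicts Q3\* at $0$.

Otherwise let $y$ be a point of $Y_0\cap Y_1$ nearest to $\rho v$. It is not in $C(v,\theta)$, so

$$\|y\|^2<2\rho\langle v,y\rangle\le2\rho\theta\|y\|.$$

Hence $y\in V\setminus\Lambda$ and $\|y\|<\rho\delta$. Proposition 1(a) now gives $\rho v-y\notin K(y)$.

Let $D':=B(\rho v,\|\rho v-y\|)$. By the choice of $y$, the sets $Y_0$ and $Y_1$ define a labelling of $\mathcal F\cap D'$. For small nonzero $w\in\Gamma$,

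$$\|y+w-\rho v\|^2-\|y-\rho v\|^2\le\|w\|\,(\|w\|+2\|y\|-2\rho\delta)<0 .$$

So the two arcs that place $y$ in $Y_0$ and in $Y_1$ enter $D'$ immediately, and their points near $y$ belong to $Y_0$ and $Y_1$ respectively. Thus $\mathcal F\cap D'$ splits at $y$, which contradicts Q3\* at $y$. □

To compare Condition Q with known qualifications, let

$$G(y):=\tfrac12\big(\|g^+(y)\|^2+\|h(y)\|^2\big),\qquad g_i^+:=\max(0,g_i).$$

The *error bound condition* at $x$ means that $\operatorname{dist}(y,\mathcal F)\le\kappa\sqrt{2G(y)}$ near $x$ for some $\kappa$. The *cone-continuity property* [13] at $x$ means that $K(x)$ contains every limit of vectors

$$\sum_{i\in I_0(x)}\lambda_i^k\nabla g_i(y_k)+\sum_j\mu_j^k\nabla h_j(y_k),\qquad\lambda^k\ge0,\quad y_k\to x.$$

Each of the two follows from MFCQ and from the constant rank qualification. Both imply the next hypothesis, which is of a type familiar from the analysis of penalty methods.

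**ASSUMPTION R.** *If $y_k\to x$, $\rho_k\ge0$ and $\rho_k\nabla G(y_k)\to v$, then $v\in K(x)$.*

**PROPOSITION 2.** *Let $x\in\mathcal F$.*

*(a) The cone-continuity property at $x$ and the error bound condition at $x$ each imply R at $x$.*

*(b) If R holds at $x$, then $x$ is pass regular.*

*Proof.* (a) The first claim is immediate. For the second we use a known gradient estimate (compare [18]). Let $y$ be near $x$ and let $z\in\mathcal F$ be nearest to $y$. First order expansion and the error bound give

$$\langle\nabla G(y),y-z\rangle\ge2G(y)-o\big(\sqrt{G(y)}\,\|y-z\|\big)\ge G(y).$$

Hence $\|\nabla G(y)\|\ge\sqrt{2G(y)}/(2\kappa)$. The multipliers $\rho_k(g^+(y_k),h(y_k))$ are therefore bounded, and any of their limit points shows that $v\in K(x)$.

(b) Suppose that $f(x)=0$ and that $x$ is not a KKT point, and put $Z_\rho:=f+\rho G$. By R there is $\delta>0$ such that, for all small $r$, we have $\|\nabla Z_\rho\|\ge\delta$ on $B:=\bar B(x,3r)$ for every $\rho\ge0$.

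For each $\rho$ choose a smooth vector field of norm at most $1$ along which $Z_\rho$ decreases at rate at least $\delta/2$ in $B$. We call its flow during time $r$ the *$\rho$-flow*. It moves each point of $\bar B(x,2r)$ by at most $r$, and lowers $Z_\rho$ by at least $2\eta$, where $\eta:=\delta r/4$.

As $\rho\to\infty$, the images of $x$ cluster at a feasible point of $\bar B(x,r)$ with $f\le-2\eta$. Since $r$ is arbitrarily small, $x$ is not a local minimum point.

Suppose that $x$ is a pass point, with labelling $\sigma$ and neighborhood $U\supseteq B$. Define

$$A_i:=B\cap\sigma^{-1}(i),\qquad u:=\operatorname{dist}(\cdot,A_0)-\operatorname{dist}(\cdot,A_1),\qquad W:=B\cap\{u=0\}.$$

Then $u<0$ on $A_0$ and $u>0$ on $A_1$, so $f\ge0$ on $W\cap\mathcal F$. Since $W$ is compact and contains $x$, the number $c(\rho):=\min_WZ_\rho$ tends to $0$ as $\rho\to\infty$. We make three choices, in this order:

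- $\rho$ with $c(\rho)>-\eta$;
- points $a_i\in A_i\cap B(x,r)$ so near $x$ that $Z_\rho<\eta$ on the segment $[a_0,a_1]$;
- $\rho'\ge\rho$ with $c(\rho')>\max_if(a_i)$.

The trajectory of the $\rho'$-flow from $a_i$ misses $W$ and satisfies $Z_\rho\le Z_{\rho'}<0$. It ends at a point $b_i$ with $Z_\rho(b_i)<-2\eta$. Thus $u(b_0)<0<u(b_1)$. The two trajectories and the segment form a path from $b_0$ to $b_1$ in $\bar B(x,2r)$ on which $Z_\rho<\eta$.

Apply the $\rho$-flow to this path. Its endpoints never meet $W$, so $u$ changes sign along the new path. But $Z_\rho<-\eta<c(\rho)$ on the new path, which therefore misses $W$. This is a contradiction. □

## 3. A Global Optimality Condition for Degenerate Constraints

The link between Theorem 1 and global optimality is the following extension property. Its proof is an elementary analogue of the continuation argument in the noncharacteristic deformation lemma of [10]. We put $\mathcal F_{\infty}:=\mathcal F$.

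**PROPOSITION 3.** *Let $a<b\le\infty$. Assume that:*

*(i) Condition Q holds;*

*(ii) $\mathcal F_t$ is compact for every finite $t\le b$;*

*(iii) every KKT point with value in $(a,b]$ is a local minimum point.*

*Then, for every finite $t\in(a,b]$, the set $S_t$ of local minimum points with value $t$ is open and closed in $\mathcal F_t$. Moreover, every labelling of $\mathcal F_a$ extends to a labelling of $\mathcal F_b$.*

*Proof.* The set $S_t$ is open in $\mathcal F_t$ by the definition of a local minimum point. Let $x_k\in S_t$ converge to $x$, with $x_k\ne x$. Then $-\nabla f(x_k)\in K(x_k)$ by Q1. Since $f(x_k)=f(x)$, we have $\langle\nabla f(x),x_k-x\rangle=o(\|x_k-x\|)$. By Q2, $x$ is a KKT point, and so $x\in S_t$ by (iii).

For the second assertion we need two observations.

First, a labelling of $\mathcal F_t$ with $t<b$ extends to $\mathcal F_{t+\varepsilon}$ for some $\varepsilon>0$. Indeed, its two classes are compact and have disjoint open neighborhoods. By (ii), their union contains $\mathcal F_{t+\varepsilon}$ for small $\varepsilon$.

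Second, a labelling of $\mathcal F\cap\{f<t\}$, with finite $t\in(a,b]$, extends to $\mathcal F_t$. Let $A_0$ and $A_1$ be the closures of its classes. A common point of $A_0$ and $A_1$ would be a pass point with value $t$. It would be a KKT point by Theorem 1, but not a local minimum point, against (iii). Hence $\mathcal F_t$ is the disjoint union of the closed sets $A_0$, $A_1$ and $S_t$, and we may label $S_t$ by $0$.

Now consider the pairs $(t,\sigma)$, where $a<t\le b$ and $\sigma$ is a labelling of $\mathcal F\cap\{f<t\}$ extending the given one. Order them by extension. There are such pairs by the first observation. Every chain has an upper bound, because the domains are open in $\mathcal F$. By the two observations, a maximal pair has $t=b$. If $b$ is finite, the second observation completes the proof. □

The following is our extension of [1, Theorem 3].

**THEOREM 2.** *Let $f,g,h$ be of class $C^1$, and assume that:*

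*(i) $\mathcal F$ is nonempty and connected;*

*(ii) every level set $\mathcal F_t$, $t\in\mathbb R$, is compact;*

*(iii) Condition Q holds;*

*(iv) every KKT point of Problem (P) is a local minimum point.*

*Then the KKT points are exactly the global minimum points, and every level set is connected. In particular, the KKT points form a nonempty compact connected set. If one of them is a strict local minimum point, it is the only KKT point.*

*Proof.* By Proposition 3, every labelling of a level set extends to $\mathcal F$, and so is constant by (i). Thus all level sets are connected.

Let $x$ be a KKT point and $t=f(x)$. The set $S_t$ contains $x$ and is open and closed in $\mathcal F_t$, so $S_t=\mathcal F_t$. Hence no feasible point has value below $t$. Conversely, global minimum points exist by (i) and (ii), and they are KKT points by Q1.

Finally, a strict local minimum point is isolated in the connected set $S_t$, which then consists of that point alone. □

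The hypotheses of [1, Theorem 3] imply (i)–(iv). By Theorem 1 and Proposition 2, assumption (iii) holds as soon as each feasible point satisfies either the error bound condition or the cone-continuity property.

Proposition 3 also has a consequence for objectives that do not satisfy (iv).

**COROLLARY 1.** *Assume that Condition Q holds, that $a<b<\infty$, that $\mathcal F_b$ is compact, and that $(a,b]$ contains no KKT value. Then every connected component of $\mathcal F_b$ contains exactly one connected component of $\mathcal F_a$.*

*Proof.* In a compact space, a component can be separated by a labelling from any closed set that it misses. Two components of $\mathcal F_a$ are therefore separated by a labelling, and this labelling extends to $\mathcal F_b$.

If a component of $\mathcal F_b$ missed $\mathcal F_a$, then so would a nonempty open and closed subset of $\mathcal F_b$. A minimizer of $f$ on this subset would be a local minimum point of (P), and hence a KKT point with value in $(a,b]$. □

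The next two examples locate Condition Q among the classical qualifications.

**EXAMPLE 1.** Minimize $-x_1+x_2/4$ subject to

$$x_2^2=x_1^4,\qquad0\le x_1\le1,\qquad\pm x_2\le2x_1^2 .$$

The feasible set consists of the two arcs $x_2=\pm x_1^2$. LICQ holds away from the origin. At the origin, the tangent cone and the linearized cone both equal $\mathbb R_+\times\{0\}$. So Abadie's qualification holds everywhere, and $K$ even has a closed graph.

The only KKT points are $(1,1)$ and $(1,-1)$. Both are strict local minimum points, and the first is not global. Only Q3 fails in this example.

**EXAMPLE 2.** Minimize $-x_1$ subject to

$$x_2^2+x_3^2=x_1^4(1-x_1),\qquad x_1\ge0,\qquad\pm x_2\le2x_1^2,\qquad\pm x_3\le2x_1^2 .$$

Here $\mathcal F$ is a topological sphere with a cusp at the origin. LICQ holds at all other points, and $K(0)=\{v:v_1\le0\}$.

If the origin is not a KKT point of an objective $f$, then $\partial_1f(0)<0$. In that case $f<f(0)$ on small punctured neighborhoods of $0$ in $\mathcal F$, and these are connected. So the origin is pass regular, and Condition Q holds. Theorem 2 applies to the objective $-x_1$, whose only KKT point is $(1,0,0)$.

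On the other hand, $\nabla G(t,0,0)$ is a positive multiple of $(1,0,0)$ for small $t>0$. Hence R fails at the origin, and so do the error bound condition and the cone-continuity property. Observe also that the lowest level set is a point, while $\mathcal F$ is not contractible.

## 4. Sharpness of the Qualification

We call the constraints *tame* if $\mathcal F$ is compact and both $\mathcal F$ and the graph of $K$ are definable in an o-minimal expansion of the real field. Polynomial and real analytic constraints with compact feasible set are tame. The properties of definable sets recalled in the Appendix are used freely.

**PROPOSITION 4.** *Assume that the constraints are tame and that Condition Q fails. Then there are a definable $C^1$ function $f$ and a point $x\in\mathcal F$ such that $f(x)=0$, the number $0$ is not a KKT value, and one of the following holds:*

*(I) $f>0$ on $\mathcal F\setminus\{x\}$;*

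*(II) two arcs in $\mathcal F$ issue from $x$ and, apart from $x$, lie in different components of $\mathcal F\cap\{f<0\}$.*

*Proof.* By Theorem 1, one of Q1, Q2, Q3\* fails at some point $x$, which we take to be $0$. We first construct, near $0$, a definable $C^1$ function $f_0$ with $f_0(0)=0$ for which $0$ is not a KKT point, but is a strict local minimum point or a pass point.

If Q3\* fails, we take $f_0(y)=\|y-p\|^2-\|p\|^2$.

If Q1 fails, let $v\in N(0)\setminus K(0)$ and

$$\omega(t):=\max\{\langle v,y\rangle:y\in\mathcal F,\ \|y\|\le t\}.$$

Then $\omega(t)=o(t)$, so $\omega'(t)\to0$ by (A.1). We take $f_0(y)=-\langle v,y\rangle+\omega(\|y\|)+\|y\|^2$.

In the remaining case Q1 holds and Q2 fails, so some $v\notin N(0)$ is a limit of regular normals at points tending to $0$. Regular normals are limits of proximal normals at nearby points [17, Exercise 6.18]. Since $N(0)$ is closed, the base points of proximal normals close to $v$ differ from $0$. Curve selection and definable choice now give definable $C^1$ maps $\xi(t)\in\mathcal F$, $\nu(t)\in\mathbb R^n$ and $\kappa(t)\in(0,1]$, for small $t>0$, such that $\|\xi(t)\|=t$, $\nu(t)\to v$ and

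$$\langle\nu(t),y-\xi(t)\rangle\le\|y-\xi(t)\|^2/\kappa(t)\quad\text{for all }y\in\mathcal F. \tag{3}$$

By (3), $\langle\nu,\xi'\rangle=0$. By (A.1), $\xi'$ is bounded, $t\nu'\to0$, and $\rho(t):=t^2\kappa(t)$ satisfies $\rho'\to0$. In particular $\langle v,\xi'\rangle\to0$, so $\langle v,\xi(t)\rangle=o(t)$.

Let $\beta$ be a semialgebraic $C^1$ function with $\beta(0)=-1$, $\beta(1)=1$ and $\beta=0$ on $[2,\infty)$. Writing $t=\|y\|$, put $f_0(0)=0$ and

$$f_0(y):=-\langle\nu(t),y-\xi(t)\rangle+t^2\rho(t)\,\beta\big(\|y-\xi(t)\|^2/\rho(t)^2\big).$$

The gradient of the first term is $-\nu(t)+O(t\|\nu'\|)$. The gradient of the second term is

$$O\big(|(t^2\rho)'|+t^2(1+\|\xi'\|+|\rho'|)\big)=o(1).$$

So $f_0$ is $C^1$ near $0$, and $\nabla f_0(0)=-v$.

Consider the tube $\{y:\|y-\xi(t)\|<\rho(t)\}$. We have $f_0<0$ on the curve $\xi$. By (3), $f_0\ge0$ at the feasible points of the boundary of the tube. Since $v\notin N(0)$, there are nonzero feasible points $y_k\to0$ with $\langle v,y_k\rangle\ge c\|y_k\|$ for some $c>0$. For large $k$ they satisfy $f_0(y_k)<0$. They also lie outside the tube, on which $\langle v,y\rangle=o(\|y\|)$. The indicator function of the tube thus shows that $0$ is a pass point.

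We now pass to a global function. Let $\chi$ be a semialgebraic $C^1$ cutoff with values in $[0,1]$, equal to $1$ near $0$ and with sufficiently small support. Put $f_1:=\chi f_0+1-\chi$. If $0$ is a strict local minimum point of $f_0$, then $f=f_1$ satisfies (I) and we are done.

Otherwise let $\sigma$ be a labelling which shows that $0$ is a pass point of $f_0$, taken on a ball containing the support of $\chi$. Its domain contains $\mathcal F\cap\{f_1<0\}$. Its classes are unions of components of a definable set, and hence are definable. So there are definable arcs $\alpha_0,\alpha_1$ with $\|\alpha_i(t)\|=t$ and $\sigma(\alpha_i(t))=i$.

The function $w(t):=t\min_i|f_0(\alpha_i(t))|$ is positive and is $o(t)$. By (A.1) and another cutoff, there is a definable $C^1$ function $\psi$ that is positive off $0$, equals $w(\|y\|)$ near $0$, and satisfies $\psi(0)=0$ and $\nabla\psi(0)=0$.

By (A.2) we can choose $s\in(0,1)$ so that $-s$ is not a KKT value of $f_1/\psi$ on $\mathbb R^n\setminus\{0\}$. Let $f:=f_1+s\psi$. At a point $y\ne0$ with $f(y)=0$ we have $f_1/\psi=-s$ and $\nabla f=\psi\nabla(f_1/\psi)$, so $y$ is not a KKT point of $f$. Neither is the origin.

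Finally, $f(\alpha_i(t))<0$ for small $t>0$, and $\sigma$ labels $\mathcal F\cap\{f<0\}$. This proves (II). □

**COROLLARY 2.** *For tame constraints, Condition Q holds if and only if the conclusion of Corollary 1 holds for every $C^1$ objective and every interval $(a,b]$ free of KKT values.*

*Proof.* Suppose that Condition Q fails, and take $f$ from Proposition 4. By (A.2), $[-\varepsilon,\varepsilon]$ contains no KKT value for small $\varepsilon$. The component of $x$ in $\mathcal F_\varepsilon$ contains no component of $\mathcal F_{-\varepsilon}$ in case (I), and at least two in case (II). The converse is Corollary 1. □

For an individual system of constraints, the uniqueness statement of [1] may hold for global reasons although Condition Q fails. An instance is the closed curve obtained by deleting $x_3$ from Example 2. There, two strict local minimum points force a local maximum point away from the cusp, and this is a KKT point. We show that no *local* condition can take advantage of such cases.

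Let $\tilde{\mathcal F}$ and $\tilde K$ belong to a second system of constraints. We say that $\tilde y\in\tilde{\mathcal F}$ is a *copy* of $y\in\mathcal F$ if there is a $C^1$ embedding $\Theta$ of an open neighborhood $U$ of $y$ such that $\Theta(y)=\tilde y$, the set $\Theta(\mathcal F\cap U)$ is a neighborhood of $\tilde y$ in $\tilde{\mathcal F}$, and

$$\tilde K(\Theta(y'))=\{v:D\Theta(y')^Tv\in K(y')\}\quad\text{for all }y'\in\mathcal F\cap U. \tag{4}$$

A *local condition* is a property of feasible points that is inherited by copies. Composing objectives with $\Theta$ shows that pass regularity is a local condition.

**THEOREM 3.** *Assume that the constraints are tame and that Condition Q fails. Then there is a problem in $\mathbb R^{n+2}$, with $C^1$ constraints and a linear objective, such that:*

*(a) its feasible set is nonempty, compact and connected;*

*(b) its feasible points are copies of points of $\mathcal F$, except for finitely many, which are pass regular;*

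*(c) all its KKT points are strict local minimum points, but their number is not one.*

*Proof.* Take $f$ and $x$ from Proposition 4. After multiplying $f$ by a large constant, we may assume that $[-1,1]$ contains no KKT value and that $f|_{\mathcal F}$ is trivial over $[-1,0)$ and over $(0,1]$. In case (II) we may also assume that both arcs reach the level $-1$.

Let $D$ be the component of $x$ in $\mathcal F\cap\{|f|\le1\}$. It is compact and open in that set. Let $E_1,\dots,E_J$ be the components of $D\cap\{|f|=1\}$. None of them lies at the level $-1$ in case (I), and at least two do in case (II).

Choose a smooth function $\ell$ equal to $j$ near $E_j$ for each $j$. With coordinates $(s,u,z)\in\mathbb R\times\mathbb R\times\mathbb R^n$, define

$$\Theta(y):=\big(f(y),\ \ell(y),\ (1-f(y)^2)^2y\big),\qquad\tilde{\mathcal F}:=\Theta(D).$$

Then (a) holds. On $\Omega:=\{|f|<1\}$ the map $\Theta$ is a $C^1$ embedding, with left inverse $Y(s,u,z):=z/(1-s^2)^2$.

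Each $E_j$ is collapsed to a point $(\pm1,j,0)$, which we call a *tip*. By triviality, each tip has arbitrarily small punctured neighborhoods in $\tilde{\mathcal F}$ that are continuous images of $E_j\times(1-\eta,1)$. These are nonempty and connected.

We describe $\tilde{\mathcal F}$ by four groups of constraints.

1. Let $\chi\ge0$ be smooth, compactly supported and equal to $1$ near $\mathcal F$. Multiply each of $g_i(Y)$, $h_j(Y)$, $s-f(Y)$ and $u-\ell(Y)$ by $(1-s^2)^4\chi(Y)$, and extend the product by zero to $|s|\ge1$. On the support of $\chi(Y)$ the derivatives of $Y$ are $O((1-s^2)^{-2})$. So these functions are $C^1$, with zero gradient at $|s|=1$. Those coming from the $g_i$ are required to be nonpositive, and the others to vanish.
2. Require $s^2\le1$ and $\pm z_l\le M(1-s^2)^2$ for $l=1,\dots,n$, where $M>\max_D\|y\|$.
3. Require $\zeta(s)\sin(\pi u)=0$, where $\zeta$ is smooth and $\zeta(\pm1)=1$. The support of $\zeta$ is taken so near $\{-1,1\}$ that $\ell$ is a constant integer near each $y\in D$ with $f(y)\in\operatorname{supp}\zeta$.
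4. Require $H=0$, where $H\ge0$ is a smooth function whose zero set is $\tilde{\mathcal F}$.

All these constraints hold on $\tilde{\mathcal F}$. The last one makes $\tilde{\mathcal F}$ the feasible set, and its gradient vanishes there.

Consider a point $\Theta(y)$ with $y\in D\cap\Omega$. The second group is inactive. The gradients of $s-f(Y)$ and $u-\ell(Y)$ are independent and normal to $\Theta(\Omega)$, so they span the two-dimensional kernel of $D\Theta(y)^T$. The gradient of the third constraint is a multiple of the gradient of $u-\ell(Y)$. Since $Y\circ\Theta$ is the identity, $D\Theta(y)^T$ maps the gradients of $g_i(Y)$ and $h_j(Y)$ to $\nabla g_i(y)$ and $\nabla h_j(y)$. Hence (4) holds, and $\Theta(y)$ is a copy of $y$.

At a tip $(\epsilon,j,0)$, with $\epsilon=\pm1$, the second and third groups give

$$\tilde K=\{v:\epsilon v_s\ge0\}.$$

Near the tip, the other feasible points satisfy $u=j$, $\epsilon s<1$ and $\|z\|=O((1-\epsilon s)^2)$. If the tip is not a KKT point of an objective $\tilde f$, then $\epsilon\,\partial_s\tilde f>0$ there. So $\tilde f$ is smaller than its value at the tip on a connected punctured neighborhood. The tip is then neither a local minimum point nor a pass point. This proves (b).

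Finally, take $s$ as the objective. By (4), a KKT point other than a tip would give a KKT point of $f$ with value in $(-1,1)$, and there is none. The KKT points are therefore the tips with $\epsilon=-1$, and each is a strict local minimum point. There are none in case (I), and at least two in case (II). □

**COROLLARY 3.** *Let $\mathcal P$ be a local condition that holds at all pass regular points. Suppose that every problem with $C^1$ data has exactly one KKT point whenever:*

*(i) its feasible set is nonempty, compact and connected;*

*(ii) $\mathcal P$ holds at every feasible point;*

*(iii) every KKT point is a strict local minimum point.*

*Then tame constraints satisfy $\mathcal P$ at every feasible point if and only if they satisfy Condition Q.*

*Proof.* Condition Q implies $\mathcal P$ by Theorem 1. Suppose that tame constraints satisfy $\mathcal P$ everywhere but violate Condition Q. Then the problem of Theorem 3 satisfies (i)–(iii) and does not have exactly one KKT point. □

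Theorems 1 and 2 hold for all $C^1$ constraints. The converse statements of this section are proved only for tame ones, and the counterexamples that they produce are in general only $C^1$.

## Appendix

We recall the following facts from [19, 20]. Definability refers to a fixed o-minimal expansion of the real field.

**THEOREM A.**

*(i) A definable set has finitely many connected components, and each is definable.*

*(ii) A definable function of one variable is piecewise $C^1$ and monotone.*

*(iii) A definable family of nonempty sets has a definable selection. Every point in the closure of a definable set is the limit of a definable curve in that set.*

*(iv) Let $f$ be a continuous definable real function on a definable set. Then $f$ is trivial over every interval that avoids a certain finite set. That is, the preimage of the interval is homeomorphic to the product of a fiber and the interval, by a map that carries $f$ to the projection.*

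By (ii), a nonvanishing definable curve tending to $0$ can be parametrized by its norm. We also used two standard consequences.

**(A.1)** *If $u$ is definable and bounded on $(0,\varepsilon)$, then $tu'(t)\to0$ as $t\to0$.* Indeed, $tu'(t)$ has a limit in $[-\infty,\infty]$, and a nonzero limit would make $u$ unbounded. Applied to $u(t)/t$, this shows that $u'$ is bounded if $u=O(t)$, and that $u'\to0$ if $u=o(t)$.

**(A.2)** *For tame constraints, a definable $C^1$ function $f$ on a definable open set has finitely many KKT values.* Otherwise these values would contain an interval, and there would be a $C^1$ curve $y(s)$ of KKT points with $f(y(s))=s$. But $-\nabla f(y(s))\in N(y(s))$ is orthogonal to $y'(s)$, which is impossible.

## References

1. S. Lucidi (1994), On the Role of Continuously Differentiable Exact Penalty Functions in Constrained Global Optimization, *J. Global Optim.* **5**, 49–68.
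2. G. Gabrielsen (1986), Global Maxima of Real-Valued Functions, *J. Optim. Theory Appl.* **50**, 257–266.
3. P. Pucci and J. Serrin (1984), Extensions of the Mountain Pass Theorem, *J. Funct. Anal.* **59**, 185–210.
4. V. Thoma, Z. Shen, and N. He (2026), On the Connectedness of Sublevel Sets in Invex Optimization, arXiv:2604.12045.
5. O. Fujiwara (1982), Morse Programs: A Topological Approach to Smooth Constrained Optimization, *Math. Oper. Res.* **7**, 602–616.
6. A. Simsek, A. Ozdaglar, and D. Acemoglu (2007), Generalized Poincaré–Hopf Theorem for Compact Nonsmooth Regions, *Math. Oper. Res.* **32**, 193–214.
7. J. Guddat, H. Th. Jongen, and J. Rückmann (1986), On Stability and Stationary Points in Nonlinear Optimization, *J. Austral. Math. Soc. Ser. B* **28**, 36–56.
8. J. H. G. Fu (1989), Curvature Measures and Generalized Morse Theory, *J. Differential Geom.* **30**, 619–642.
9. M. Degiovanni and M. Marzocchi (1994), A Critical Point Theory for Nonsmooth Functionals, *Ann. Mat. Pura Appl.* **167**, 73–100.
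10. M. Kashiwara and P. Schapira (1990), *Sheaves on Manifolds*, Springer, Berlin.
11. M. Kashiwara, T. Monteiro Fernandes, and P. Schapira (2002), Involutivity of Truncated Microsupports, arXiv:math/0205200.
12. F. J. Gould and J. W. Tolle (1971), A Necessary and Sufficient Qualification for Constrained Optimization, *SIAM J. Appl. Math.* **20**, 164–172.
13. R. Andreani, J. M. Martínez, A. Ramos, and P. J. S. Silva (2016), A Cone-Continuity Constraint Qualification and Algorithmic Consequences, *SIAM J. Optim.* **26**, 96–110.
14. H. Hofer (1985), A Geometric Description of the Neighbourhood of a Critical Point Given by the Mountain-Pass Theorem, *J. London Math. Soc.* **31**, 566–570.
15. A. S. Lewis and C. H. J. Pang (2009), Level Set Methods for Finding Critical Points of Mountain Pass Type, arXiv:0906.4466.
16. M. Benko, H. Gfrerer, and J. V. Outrata (2017), Calculus for Directional Limiting Normal Cones and Subdifferentials, arXiv:1712.04704.
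17. R. T. Rockafellar and R. J.-B. Wets (1998), *Variational Analysis*, Springer, Berlin.
18. R. Andreani, G. Haeser, R. W. Prado, and L. D. Secchin (2025), Primal-Dual Global Convergence of an Augmented Lagrangian Method under the Error Bound Condition, preprint, Optimization Online.
19. L. van den Dries (1998), *Tame Topology and O-minimal Structures*, Cambridge University Press, Cambridge.
20. L. van den Dries and C. Miller (1996), Geometric Categories and O-minimal Structures, *Duke Math. J.* **84**, 497–540.
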